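\documentclass{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, paralist}

\newcommand{\D}{\ensuremath{\Delta}}
\newcommand{\DS}{\ensuremath{\Delta^{+}}}
\newcommand{\kD}{\ensuremath{k\text{-}\Delta}}
\newcommand{\ED}{\ensuremath{\exists\Delta}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lE}{\mathsf{E}}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\ie}{\emph{i.e.}, }
\newcommand{\eg}{\emph{e.g.}, }
\newcommand{\sel}[3]{\langle \sigma\, #1 : #2 : #3 \rangle}
\newcommand{\agg}[3]{\langle \mathsf{sum}\, #1 : #2 : #3 \rangle}
\newcommand{\tab}[1]{\mathtt{#1}}
\newcommand{\fld}[2]{#1.\mathit{#2}}
\DeclareMathOperator{\existsd}{\exists\hspace{-4pt}\exists}
\DeclareMathOperator{\oleft}{\mathsf{left}}
\DeclareMathOperator{\oright}{\mathsf{right}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\act}{act}
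\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{The Exact Complexity of ILP Modulo Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Planning and what-if analysis call for solvers that treat arithmetic
  constraints and database tables together. The logic~\D{} of
  Manolios, Papavasileiou, and Riedewald serves this purpose. Its
  satisfiability problem is known to be PSPACE-hard and in NEXPTIME.
  We prove that it is PSPACE-complete, and that it remains so when
  nested sum and count aggregates are added. We then classify all
  fragments of~\D{} that are given by a set of quantifier patterns
  closed under deletion. Each proper fragment of this kind is complete
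  for a level of the polynomial hierarchy, and we determine the level.
  Finally, we consider a fixed \D{}~query of rank~$k$ over tables of
  total size~$N$ whose entries are terms in the free variables. We
  reduce it to a quantifier-free arithmetic formula of size
  $N^{\max(1,k-1)}$, up to logarithmic factors. The known reduction
  can require size~$N^k$.
\end{abstract}

\section{Introduction}

The constraints behind a schedule or a budget usually refer to records
kept in a database. Some of these records are facts, while others are
decisions that have yet to be made. A solver for such problems has to
evaluate queries and search for unknown values at once.

Manolios, Papavasileiou, and Riedewald~\cite{imd} formalized this
setting with the logic~\D{}, in which quantifier-free Linear Integer
Arithmetic (QFLIA) is combined with selections, unions, and cross
products of symbolic tables. They proved that \D{}~satisfiability is
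in NEXPTIME and is PSPACE-hard, and left the gap open. They also
identified two NP-complete restrictions. The first, \kD{}, bounds the
number of tables that are joined or nested (the \emph{rank}). The
second, \ED{}, forbids universal quantification. We know of no later
improvement of these bounds.

We close the gap by proving that \D{}~satisfiability is
PSPACE-complete. A formula may describe exponentially many linear
constraints, but these have few variables and short coefficients. A
classical bound from Integer Linear Programming (ILP) therefore yields
a small model. The argument extends to linear objectives and to
arbitrarily nested sum and count aggregates.

We then determine how the complexity depends on the quantifiers. We
describe nested quantifiers by words, and consider every fragment
of~\D{} defined by a set of words that is closed under deleting
letters. Apart from \D{} itself, each such fragment is
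$\Sigma^p_j$-complete for a number~$j$ that can be read off the set.
Both NP results of~\cite{imd} fall under the case $j = 1$, which only
requires a bound on universal quantification.

A polynomial reduction to QFLIA can still be too large to use. For a
fixed query of rank~$k$ and tables of size~$N$, the reduction
of~\cite{imd} can produce on the order of $N^k$ constraints. Assuming
that table entries mention no bound variables, we obtain size
$\Ot(N^e)$ for an explicit exponent $e \leq \max(1, k-1)$. (The
notation $\Ot$ hides a power of $\log N$ that depends on the query.)
Keys and foreign keys over symbolic tables thus have near-linear
encodings. This construction carries range searching and
meet-in-the-middle, which are standard for concrete
data~\cite{gokaj}, over to symbolic data.

\vspace{4pt}
\noindent \textbf{Paper Structure}: We begin with an example in
Section~\ref{sec:motivation}. Section~\ref{sec:logic} recalls \D{} and
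proves PSPACE-completeness. The classification is in
Section~\ref{sec:fragments}, and the smaller reduction is in
Section~\ref{sec:reduction}. Sections~\ref{sec:applications}
and~\ref{sec:related} cover applications and earlier work, and
Section~\ref{sec:conclusions} lists open problems.

\section{Motivating Example}
\label{sec:motivation}

A carrier has to assign a vehicle and a time window to each of its
shipments. The table $\tab{plan}$ has one row per shipment. The ID,
origin, and destination are known, whereas the vehicle and the two
ends of the window are variables. The table $\tab{avail}$ lists the
periods in which each vehicle can be used, and $\tab{legs}$ lists road
segments with their travel times.

\begin{figure}[t]
  \small
  \[
  \begin{array}{ll}
    \text{(C1)} & \forall (p, q) \in \tab{plan} \times \tab{plan}.\ \
    \fld{p}{id} = \fld{q}{id} \vee \fld{p}{veh} \neq \fld{q}{veh} \\
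    & \qquad {} \vee \fld{p}{end} \leq \fld{q}{start}
    \vee \fld{q}{end} \leq \fld{p}{start} \\[4pt]
    \text{(C2)} & \forall p \in \tab{plan}.\ \exists a \in \tab{avail}.\ \
    \fld{a}{veh} = \fld{p}{veh} \\
    & \qquad {} \wedge \fld{a}{from} \leq \fld{p}{start}
    \wedge \fld{p}{end} \leq \fld{a}{to} \\[4pt]
    \text{(C3)} & \forall p \in \tab{plan}.\
    \exists l \in \tab{legs}^r.\ \ \mathit{route}(p, l) \\[4pt]
    \text{(C4)} & \forall c \in \tab{legs}^s.\ \forall p \in \tab{plan}.\
    \exists l \in \tab{legs}^r. \\
    & \qquad \mathit{route}(p, l) \wedge \mathit{avoids}(l, c)
  \end{array}
  \]
  \caption{Shipment Planning}
  \label{fig:plan}
\end{figure}

Figure~\ref{fig:plan} shows the constraints. No vehicle may be booked
twice at the same time (C1), or used when it is unavailable (C2).
Every shipment needs a route of $r$ legs that fits its window (C3). A
cautious carrier also asks that a route remain after any $s$ legs are
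closed (C4). Here $\mathit{route}$ and $\mathit{avoids}$ abbreviate
QFLIA formulas.

None of the four constraints is in~\ED{}. If $r$ is part of the input,
the rank is unbounded as well, so the theorems of~\cite{imd} only give
membership in NEXPTIME. Our classification places C1--C3 in NP, and
C1--C4 in $\Sigma^p_3$. For fixed~$r$, the reduction of~\cite{imd}
enumerates all pairs of shipments and all $r$-tuples of legs. Ours
encodes C1--C3 in near-linear size.

\section{The Logic~\D{}}
\label{sec:logic}

Formulas~$F$, tables~$D$, and terms~$T$ of~\D{} are generated as
follows~\cite{imd}, where $K$ ranges over integers written in binary.
\begin{align*}
  F ::= {} & T \leq T \mid \existsd D \mid \neg F \mid F \vee F \\
  D ::= {} & \{T_1, \ldots, T_l\} \mid \sel{x}{F}{D} \mid
  D \times D \mid D \cup D \\
  T ::= {} & (T, T) \mid \oleft(T) \mid \oright(T) \mid {} \\
  & x \mid K \mid K \cdot T \mid T + T
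\end{align*}
An \emph{input table} $\{T_1, \ldots, T_l\}$ has $l \geq 1$ rows. The
selection $\sel{x}{F}{D}$ keeps the rows $x$ of $D$ for which $F$
holds, and the scope of $x$ is~$F$. The formula $\existsd D$ says that
$D$ has a row. We write $\exists x \in D.\, G$ for $\existsd
\sel{x}{G}{D}$, and $\forall x \in D.\, G$ for $\neg \existsd
\sel{x}{\neg G}{D}$.

A \emph{value} is an integer or a pair of values. Formulas are assumed
to be well typed: arithmetic applies to integers, accessors apply to
pairs, and the rows of a table share one type, its \emph{schema}. The
free variables $z_1, \ldots, z_d$ are integers. A \emph{model} is an
assignment $\alpha \in \Z^d$ that makes the formula true. The size
$|X|$ of an expression is the number of nodes in its syntax tree plus
the number of bits in its constants. We write $n$ for the size of the
input formula.

The \emph{rank} of an input table is~$1$, and that of an inequality
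is~$0$. Selection and product add the ranks of their two arguments,
$\cup$ and $\vee$ take the maximum, and $\existsd$ and $\neg$ preserve
rank. \kD{} consists of the formulas of rank at most~$k$. \ED{}
consists of those in which every $\existsd$ is \emph{positive}, \ie
lies below an even number of negations.

We let \DS{} be the extension of~\D{} by the integer term
$\agg{x}{T}{D}$, which adds up the integer term $T$ over the rows $x$
of~$D$. Taking $T = 1$ counts the rows. Sums may occur wherever an
integer term may, including inside input tables and other sums.

\subsection{Evaluation}

It is convenient to state the semantics one row at a time. The
\emph{conditions} of a table $D$ are the formulas of those selections
that are reached from the root of $D$ through table operators alone.
An \emph{environment} $\rho$ maps the bound variables in scope to
values.

\begin{definition}[Selector]
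  Each table $D$ has a nonempty set $S(D)$ of \emph{selectors}. Given
  $\alpha$ and $\rho$, a selector yields a row and \emph{activates}
  some conditions of $D$, each in an environment.
  \begin{itemize}
  \item The selectors of $\{T_1, \ldots, T_l\}$ are $1, \ldots, l$.
    Selector $i$ yields the value of $T_i$ and activates nothing.
  \item A selector of $\sel{x}{G}{D}$ is a selector of $D$. It yields
    the same row $v$, and additionally activates $G$ in the
    environment $\rho[x \mapsto v]$.
  \item A selector of $D_1 \times D_2$ is a pair of selectors. It
    yields the pair of their rows, and activates what they activate.
  \item $S(D_1 \cup D_2)$ is the disjoint union of $S(D_1)$ and
    $S(D_2)$. A selector behaves as it does on its own side.
  \end{itemize}
  A selector is \emph{live} if every condition that it activates is
  true in the associated environment.
\end{definition}

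The formula $\existsd D$ is true iff some selector of $D$ is live. This
is the semantics of~\cite{imd}, whose reduction to QFLIA lists the row
and the conjunction of the active conditions for every selector. The
term $\agg{x}{T}{D}$ has one summand for each live selector, namely the
value of $T$ with $x$ bound to its row. Duplicate rows thus count with
multiplicity, as in SQL.

The \emph{width} $w(D)$ is $1$ for an input table. It is preserved by
selection, added by $\times$, and maximized by $\cup$. Induction on
$D$ gives
\begin{equation}
  |S(D)| \leq 2^{|D|} \quad \text{and} \quad |S(D)| \leq |D|^{w(D)}.
  \label{eq:selectors}
\end{equation}

The \emph{concrete run} on $\alpha$ evaluates a formula by recursion on
these definitions, without shortcuts. It evaluates both sides of each
disjunction, loops over all selectors of each $\existsd$ and each sum,
and evaluates all the conditions that they activate.

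\begin{example}
  Input tables may mention bound variables. With $x_0 = 0$, nesting
  the quantifiers $\forall x_i \in \{2 x_{i-1}, 2 x_{i-1} + z\}$ for
  $i = 1, \ldots, r$ makes $x_r$ range over $0, z, \ldots, (2^r - 1)
  z$. Nesting $\exists x_i \in \{(x_{i-1}, x_{i-1})\}$ produces a row
  with $2^r$ fields. Our analysis must thus control both coefficients
  and rows.
\end{example}

\subsection{Small Models}

A \emph{form} is an expression $f = c_0 + c_1 z_1 + \cdots + c_d z_d$
with integer coefficients. Its \emph{norm} is $\sum_{i=0}^d |c_i|$. The
\emph{symbolic run} on $\alpha$ is like the concrete run, but computes
with forms in place of integers. It consults $\alpha$ only to decide a
comparison $f \leq g$, by testing $f(\alpha) \leq g(\alpha)$.
Substituting $\alpha$ into all forms gives back the concrete run, so
the two runs return the same truth value.

\begin{lemma}[Coefficient Growth]
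  Every form in a symbolic run of a \DS{}~formula of size~$n$ has norm
  at most~$2^{n^2}$.
  \label{lemma:growth}
\end{lemma}

\begin{proof}
  Let $B = 2^n$. This bounds the absolute value of each constant and,
  by Equation~\ref{eq:selectors}, the number of selectors of each
  table. We prove the following by induction on a subexpression~$X$.
  If $M \geq 1$ bounds the norms in $\rho$, then $B^{|X|} M$ bounds the
  norms of all forms computed while processing $X$ in~$\rho$.
  Processing a table means computing the row of any one selector and
  evaluating its active conditions.

  Variables have norm at most~$M$, and constants at most~$B$. Pairs,
  accessors, comparisons, $\neg$, $\vee$, $\existsd$, input tables,
  $\times$, and $\cup$ process their arguments in $\rho$ and create no
  further forms. The term $K \cdot T$ has norm at most $B \cdot B^{|T|}
  M$, and $T_1 + T_2$ has norm at most $2 B^{\max(|T_1|, |T_2|)} M$.

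  In $\sel{x}{G}{D}$, the forms in the row have norm at most $B^{|D|}
  M$. The induction hypothesis for $G$, with this number in place
  of~$M$, gives the bound $B^{|G| + |D|} M$. In $\agg{x}{T}{D}$, the
  same argument gives the bound $B^{|T| + |D|} M$ for each evaluation
  of~$T$. There are at most $B$ summands, so every partial sum has norm
  at most $B^{|T| + |D| + 1} M$. All these bounds are at most $B^{|X|}
  M$. The lemma is the case of the whole formula, with $M = 1$.
\end{proof}

The following bound goes back to von zur Gathen and
Sieveking~\cite{gathen}. It does not depend on the number of
inequalities.

\begin{fact}[{Integer Hulls~\cite[Theorem 17.1]{schrijver}}]
  Let $A z \leq b$ be a system in $d$ variables with integer
  coefficients and at least one integer solution. Let $\delta \geq 1$
  bound the absolute values of all subdeterminants of $[A\ b]$. The
  convex hull of the integer solutions equals $\conv(V) + \cone(Y)$ for
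  finite sets $V, Y \subseteq \Z^d$ whose vectors have entries of
  absolute value at most $(d + 1) \delta$.
  \label{fact:hull}
\end{fact}

\begin{lemma}[Small Models]
  Let $F$ be a satisfiable \DS{}~formula of size~$n$, and let
  \[ H = (n + 1)\, 2^{(n + 1)(n^2 + 2)}. \]
  Then $F$ has a model in $[-H, H]^d$. If $c \in \Z^d$ and $c \cdot z$
  is bounded above on the models of~$F$, then a model in this box
  attains the maximum.
  \label{lemma:small}
\end{lemma}

\begin{proof}
  The first claim is the case $c = 0$ of the second. Let $\alpha$ be
  any model. For each comparison $f \leq g$ in the symbolic run on
  $\alpha$, record $f - g \leq 0$ if it succeeds, and $g - f + 1 \leq
  0$ if it fails. The resulting system $A z \leq b$ is satisfied
  by~$\alpha$. On any other integer solution the symbolic run takes the
  same steps, by induction on the number of steps. Every integer
  solution is therefore a model of~$F$.

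  By Lemma~\ref{lemma:growth}, each row of $[A\ b]$ has $\ell_1$-norm
  at most $2^{n^2 + 2}$. A square submatrix has at most $d + 1 \leq n +
  1$ rows, and its determinant is bounded in absolute value by the
  product of their norms. Fact~\ref{fact:hull} thus gives sets $V, Y
  \subseteq [-H, H]^d$. For $v \in V$, $y \in Y$, and $t \in
  \mathbb{N}$, the point $v + t y$ is an integer solution, and hence a
  model. Since the objective is bounded, $c \cdot y \leq 0$ for all $y
  \in Y$. As $\alpha \in \conv(V) + \cone(Y)$, some $v \in V$ satisfies
  $c \cdot v \geq c \cdot \alpha$. Every model is thus matched or
  exceeded by one of the finitely many models in the box.
\end{proof}

\subsection{Complexity}

\begin{theorem}
  Satisfiability is PSPACE-complete, both for \D{} and for~\DS{}.
  \label{thm:pspace}
\end{theorem}

\begin{proof}
  Hardness for~\D{} is Theorem~2 of~\cite{imd}. For membership, we
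  perform the concrete run on each integer point of $[-H, H]^d$ in
  turn. This is correct by Lemma~\ref{lemma:small}. By
  Lemma~\ref{lemma:growth}, each integer in such a run has absolute
  value at most $2^{n^2} H$, and so has $O(n^3)$ bits.

  We represent a value by a pointer to a \emph{cell}, which holds an
  integer or two pointers. Reading a variable copies a pointer, and an
  accessor follows one. Once a loop has dealt with a selector, it keeps
  only a truth value or a partial sum, and releases the other cells
  created for that selector. Evaluating a term $T$ therefore leaves at
  most $|T|$ new cells. Likewise, the row and the environments for one
  selector of $D$ need at most $|D|$ new cells.

  The recursion has depth $O(n)$. Each call stores at most one
  selector, $O(n)$ cells, and $O(n)$ environments of at most $n$
  pointers each. The total space is polynomial.
\end{proof}

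The theorem also holds if sums count equal rows once. The run then
skips a live selector whenever an earlier live selector, found by a
second loop, yields the same row. Two rows are compared by recursion
on pairs of cells. This adds only comparisons between forms covered by
Lemma~\ref{lemma:growth}.

\section{The Quantifier Fragments of \D{}}
\label{sec:fragments}

This Section and the next concern \D{} without sums. A
\emph{quantifier} is an occurrence of a subformula $\existsd D$. Its
width is $w(D)$. Its \emph{letter} is $\lE$ if it is positive, and
$\lA$ otherwise.

\begin{definition}[Pattern]
  Let $Q_1, \ldots, Q_r$ be the quantifiers on the path from the root
  of a formula to $Q_r$, with letters $\ell_i$ and widths $w_i$. The
  \emph{pattern} of $Q_r$ is the word $\ell_1^{w_1} \cdots
  \ell_r^{w_r}$. For $L \subseteq \{\lE, \lA\}^*$, the fragment
  $\D(L)$ consists of the formulas whose patterns all lie in~$L$.
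\end{definition}

A \emph{subword} is obtained by deleting letters at arbitrary
positions. We call $L$ \emph{hereditary} if it is nonempty and closed
under subwords. Such a set is described by finitely many forbidden
subwords~\cite{higman}, so membership in $\D(L)$ can be checked in
polynomial time.

\begin{definition}[Level]
  Let $U_{i,m} = \lA^m \lE^m \lA^m \cdots$ be the word with $i$
  alternating blocks of length~$m$. The \emph{level} of a hereditary
  set $L$ is the least $i$ such that $U_{i,m} \notin L$ for some~$m$.
\end{definition}

The level is at least~$1$, because $U_{0,m}$ is empty. Every word is a
subword of some $U_{i,m}$, so every hereditary set other than $\{\lE,
\lA\}^*$ has a level. The exceptional set defines \D{} itself, and is
covered by Theorem~\ref{thm:pspace}.

\begin{example}
  The patterns of C1--C3 in Figure~\ref{fig:plan} contain at most two
  letters~$\lA$. The set of all such words has level~$1$. With C4, the
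  patterns lie in $\lA^* \lE^*$, which has level~$3$. The subwords of
  the words in $\lA^* \lE \lA^* \lE \lA^*$ form a set of level~$2$, so
  the level is not simply a count of alternations.
\end{example}

\begin{theorem}
  If $L$ is hereditary and has level~$j$, then $\D(L)$ satisfiability
  is $\Sigma^p_j$-complete.
  \label{thm:classification}
\end{theorem}

\begin{proof}
  \emph{Hardness.} Truth of quantified Boolean formulas $\exists X_1
  \forall X_2 \cdots \varphi$ with $j$ alternating blocks is
  $\Sigma^p_j$-complete~\cite{stockmeyer,wrathall}. Replace each
  Boolean variable $v$ in $\varphi$ by the atom $1 \leq v$. Leave the
  variables of $X_1$ free, and quantify the others over the table $\{0,
  1\}$, as in~\cite{imd}. The result is satisfiable iff the Boolean
  formula is true. Its patterns are subwords of $U_{j-1,m}$ for
  some~$m$, and this word is in $L$ by the minimality of~$j$.

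  \emph{Phases.} For membership, fix $m$ with $U_{j,m} \notin L$, and
  let $F \in \D(L)$. We decide which quantifiers to expand, and divide
  the others into phases. The \emph{own letter} of phase~$i$ is $\lE$
  for odd~$i$ and $\lA$ for even~$i$. Block $i$ of $U_{j,m}$ consists
  of the opposite letter. We pass a state $(i, t)$ down the syntax
  tree, starting with $(1, 0)$. A quantifier of width $w$ that receives
  $(i, t)$ is treated as follows.
  \begin{itemize}
  \item If it has the own letter of phase~$i$, it joins phase~$i$ and
    passes on $(i, t)$.
  \item If it has the opposite letter and $t + w < m$, it is marked for
    expansion and passes on $(i, t + w)$.
  \item Otherwise, it joins phase $i + 1$ and passes on $(i + 1, 0)$.
  \end{itemize}
  Suppose that a quantifier passes on $(i, t)$. By induction along the
  path, its pattern has a subword consisting of $U_{i-1,m}$ followed by
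  $t$ copies of the letter opposite to that of phase~$i$. Since $L$ is
  hereditary and omits $U_{j,m}$, we have $i \leq j$. It follows that
  the marked quantifiers on any path have total width less than~$jm$.
  Every other quantifier has the own letter of its phase, and phases
  never decrease along a path.

  \emph{Quantifying over selectors.} For each occurrence $G$ of a
  subformula, we define a formula $\Theta(G)$. It expresses $G$ if the
  occurrence is positive and $\neg G$ otherwise, in the environment
  given by $\alpha$ and by selectors for the enclosing quantifiers.

  For an atom, $\Theta(G)$ is a single predicate of $\alpha$ and these
  selectors. We set $\Theta(\neg G) = \Theta(G)$. We let $\Theta(G_1
  \vee G_2)$ be the disjunction of $\Theta(G_1)$ and $\Theta(G_2)$ in
  the positive case, and their conjunction otherwise. Let $D$ have
  conditions $G_1, \ldots, G_r$, and let $\act_h(s)$ say that $s$
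  activates~$G_h$. These conditions have the same polarity as $\existsd
  D$. According to this polarity, $\Theta(\existsd D)$ is
  \begin{align*}
    & \exists s \in S(D).\ \textstyle\bigwedge_h
    \bigl(\neg \act_h(s) \vee \Theta(G_h)\bigr) \quad \text{or} \\
    & \forall s \in S(D).\ \textstyle\bigvee_h
    \bigl(\act_h(s) \wedge \Theta(G_h)\bigr).
  \end{align*}
  An atom inside an inactive condition has no environment. Its
  predicate is masked by $\act_h$, and we define it to be false. By
  induction, $\Theta(F)$ holds iff $\alpha$ is a model of~$F$.

  For $\alpha \in [-H, H]^d$, each predicate is computable in polynomial
  time. Indeed, the environment of an atom is obtained by at most $n$
  row computations, which involve no loops because there are no sums.
  They also occur in the concrete run, so the bounds on cells and
  integers from the proof of Theorem~\ref{thm:pspace} apply.

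  \emph{Prenex form.} Replace each marked quantifier in $\Theta(F)$ by
  the disjunction or conjunction over its selectors, and rename bound
  variables apart. By Equation~\ref{eq:selectors}, each node is copied
  at most $n^{jm}$ times. The remaining quantifiers have nonempty
  ranges and lie below no negation. They can thus be moved to the front
  in any order that respects nesting, and in particular in order of
  phase. By Lemma~\ref{lemma:small}, $F$ is satisfiable iff
  \[
  \exists \alpha \in \Z^d \cap [-H, H]^d.\ \ \exists \bar{s}_1\,
  \forall \bar{s}_2 \cdots\ \theta(\alpha, \bar{s}_1, \ldots,
  \bar{s}_j),
  \]
  where $\bar{s}_i$ lists the selector variables of phase~$i$ and
  $\theta$ is computable in polynomial time. All quantified objects
  have polynomial length, and $\alpha$ merges with the first block. The
  problem is therefore in~$\Sigma^p_j$.
\end{proof}

For $j \geq 2$, hardness needs just one free variable~$z$. If $X_1 =
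\{v_1, \ldots, v_r\}$, we assert $0 \leq z < 2^r$, and quantify the
$v_i$ universally over $\{0, 1\}$ under the premise $z = \sum_i
2^{i-1} v_i$. This only lengthens the leading block of letters~$\lA$.

The \emph{universal rank} of a formula is the largest number of
letters $\lA$ in one of its patterns.

\begin{corollary}
  For each fixed $u$, satisfiability of \D{}~formulas of universal rank
  at most $u$ is NP-complete. If $L$ is hereditary and the number of
  letters $\lA$ in its words is unbounded, then $\D(L)$ satisfiability
  is not in NP, unless $\mathrm{NP} = \mathrm{coNP}$.
\end{corollary}

\begin{proof}
  The words with at most $u$ letters $\lA$ form a hereditary set of
  level~$1$. In the second case $L$ contains $\lA^*$, which has
  level~$2$. The problem is then $\Sigma^p_2$-hard, and hence
  coNP-hard.
\end{proof}

The corollary subsumes Theorems~3 and~4 of~\cite{imd}. \ED{} is the
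case $u = 0$. A \kD{}~formula nests at most $k$ quantifiers, each of
width at most~$k$, so its universal rank is at most~$k^2$.

\begin{corollary}[Optimization]
  Given a \DS{}~formula $F$ and $c \in \Z^d$, polynomial space suffices
  to compute the maximum of $c \cdot z$ over the models of~$F$, or to
  report infeasibility or unboundedness. For $\D(L)$ with $L$
  hereditary of level~$j$, polynomial time with a $\Sigma^p_j$ oracle
  suffices.
  \label{cor:opt}
\end{corollary}

\begin{proof}
  First test $F$ for satisfiability. Let $J = H \sum_i |c_i|$. By
  Lemma~\ref{lemma:small}, the objective is unbounded iff $F \wedge c
  \cdot z > J$ is satisfiable. Otherwise, binary search in $[-J, J]$
  finds the maximum. Conjoining an atom changes no pattern.
\end{proof}

\section{A Smaller Reduction to QFLIA}
\label{sec:reduction}

We now fix the query and let the data vary. A \emph{query} is a
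\D{}~formula with table names $R_1, R_2, \ldots$, each of a given
schema, in place of all its input tables. An \emph{instance} supplies
an input table for each name. Its entries may contain any number of
free variables, but no variables bound by the query. We write $N \geq
2$ for the size of the instance.

\subsection{Normal Form}

Each table expression $D$ in a query is a finite union of
\emph{pieces}
\[
\{\, t(y) \mid y \in R_{i_1} \times \cdots \times R_{i_w},\
\gamma(y) \,\},
\]
where $t$ is a term, $\gamma$ is a formula, $1 \leq w \leq w(D)$, and
$w + \rank(\gamma) \leq \rank(D)$. This follows by induction on~$D$. A
name is one piece with $\gamma$ true. A selection conjoins its
condition, instantiated with~$t$, to each~$\gamma$. A product combines
the pieces of its arguments pairwise, and a union collects them.

We replace $\existsd D$ by the disjunction of $\exists y.\, \gamma(y)$
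over the pieces, and continue recursively in each~$\gamma$. We then
push negations to the atoms, and split rows into their integer fields.
The resulting \emph{normal form} is built from linear inequalities by
$\wedge$, $\vee$, and quantifiers $\exists$ and $\forall$ over products
of names. It does not depend on the instance. The widths on any path
add up to at most the rank of the query, and the universal widths add
up to at most its universal rank.

\begin{definition}[Exponent]
  For a quantifier $Q$ of the normal form, let $\out(Q)$ be the total
  width of the universal quantifiers strictly above~$Q$. Let $\tot(Q)$
  be $\out(Q)$ plus the width of $Q$ if $Q$ is universal, and $\out(Q)$
  otherwise. The \emph{exponent} of the query is the least integer $e
  \geq 1$ such that, for all $Q$,
  \[ \out(Q) \leq e \quad \text{and} \quad \tot(Q) \leq 2e. \]
\end{definition}

A query of rank $k$ has $\out(Q) \leq k - 1$ and $\tot(Q) \leq k$, so
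$e \leq \max(1, k - 1)$. A query of universal rank $u$ has $e \leq
\max(1, u)$. A single universal quantifier of width~$k$ gives $e =
\lceil k / 2 \rceil$.

\subsection{Symbolic Semi-Joins}

The reduction saves space by answering many table lookups together.
The next lemma combines the sort-and-scan method for oblivious
semi-joins~\cite{arasu} with the known device of turning an inequality
into equalities between binary prefixes~\cite{vww}. Our variables are
unbounded, so we apply this device to their positions in sorted order.

\begin{lemma}[Semi-Join]
  Fix a QFLIA formula $\psi(p, q)$. Given vectors of variables $p_1,
  \ldots, p_a$ and $q_1, \ldots, q_b$, with $a, b \geq 1$ and $M = a +
  b$, we can construct in time $\Ot(M)$ a QFLIA formula with auxiliary
  variables that include $o_1, \ldots, o_a$, such that every assignment
  to the given vectors extends to exactly one model. In this model,
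  $o_i = 1$ if $\psi(p_i, q_j)$ holds for some~$j$, and $o_i = 0$
  otherwise.
  \label{lemma:semijoin}
\end{lemma}

\begin{proof}
  We describe a straight-line program. Each instruction defines a fresh
  variable $v$, either by a linear expression with a bounded number of
  terms, or as ``if $x \leq x'$ then $y$ else $y'$.'' The former is an
  equation, and the latter is expressed by $(x \leq x' \wedge v = y)
  \vee (x > x' \wedge v = y')$. The required formula is the conjunction
  of these definitions.

  Such programs can perform Boolean operations. Using Batcher's
  network~\cite{batcher}, which has $O(M \log^2 M)$ comparators, they
  can also sort $M$ records with $O(\log M)$ fields in $O(M \log^3 M)$
  instructions. We create one record for each $q_j$, with tag~$0$, and
  one for each $p_i$, with tag~$1$. To \emph{sort by $\kappa$} means to
  sort on $2 \kappa + \mathit{tag}$, so that $q$-records precede
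  $p$-records on ties. Each record carries its original index, and a
  second sort on that index restores the original order.

  Write $\psi$ in disjunctive normal form. We treat each disjunct
  separately, and take the disjunction of the outputs. Over the
  integers, a disjunct can be written as
  \begin{equation}
    g_1(q) \leq f_1(p) \wedge \cdots \wedge g_r(q) \leq f_r(p)
    \label{eq:disjunct}
  \end{equation}
  for fixed affine functions $f_\nu$ and $g_\nu$. For each $\nu$, sort
  by the value $g_\nu(q_j)$ or $f_\nu(p_i)$. Append to each record its
  position, counted from~$0$, as $\beta = \lceil \log_2 M \rceil$ bits
  with the most significant bit first. These bits are constants at each
  output of the network. Then restore the order. Now $g_\nu(q_j) \leq
  f_\nu(p_i)$ iff the $\nu$th position of $q_j$ is smaller than that
  of~$p_i$.

  One $\beta$-bit number is smaller than another iff, for some $h$,
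  they share their first $h - 1$ bits, and bit $h$ is $0$ in the former
  and $1$ in the latter. We go through all $(h_1, \ldots, h_r) \in \{1,
  \ldots, \beta\}^r$. Call a record \emph{eligible} if, for every
  $\nu$, bit $h_\nu$ of its $\nu$th position equals its tag. Its
  \emph{key} is the number obtained by concatenating, for $\nu = 1,
  \ldots, r$, the first $h_\nu - 1$ bits of its $\nu$th position. Both
  take $O(\log M)$ instructions per record. The pair $(p_i, q_j)$
  satisfies Formula~\ref{eq:disjunct} iff, for some $(h_1, \ldots,
  h_r)$, both records are eligible and have the same key.

  To test this, sort by key and scan from left to right. Flag a record
  if it is an eligible $q$-record, or if its predecessor is flagged and
  has the same key. A $p$-record is flagged iff some eligible
  $q$-record has its key. Restore the order. The output for $p_i$ is
  $1$ iff its record is eligible and flagged for some $(h_1, \ldots,
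  h_r)$. The program has $O(M \log^{r+3} M)$ instructions, with
  constants of $O(\log M)$ bits, and can be written down in time
  $\Ot(M)$.
\end{proof}

\subsection{The Encoding}

\begin{theorem}
  Fix a query of exponent~$e$. Given an instance of size~$N$, we can
  construct in time $\Ot(N^e)$ a QFLIA formula $\Phi$ such that an
  assignment to the free variables satisfies the query on this instance
  iff it extends to a model of~$\Phi$. In particular, a query of rank
  $k$ has an encoding of size $\Ot(N^{\max(1, k-1)})$.
  \label{thm:reduction}
\end{theorem}

\begin{proof}
  Name each field of each table entry by a fresh variable. The defining
  equations have total size $O(N)$. Each table now has at most $N$
  rows, which are vectors of variables.

  Call a universal quantifier $Q$ of the normal form \emph{terminal} if
  its body is quantifier-free. Let $w$ be its width, and let $h =
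  \min(w, e)$. Split $Q$ into a quantifier over its first $w - h$
  tables (if any), followed by a quantifier over its last $h$ tables.
  We call the latter, together with its body, a \emph{test}, and regard
  it as a leaf. Expand all universal quantifiers other than tests into
  conjunctions.

  We claim that each node has at most $N^e$ copies. The test that comes
  from $Q$ lies below expanded quantifiers of total width $\tot(Q) -
  h$. This equals $\out(Q) \leq e$ if $h = w$, and is at most $2e - e$
  if $h = e$. Consider any other node of the normal form outside the
  tests. If no universal quantifier lies strictly above it, it has one
  copy. Otherwise, the nearest such quantifier $Q$ is not terminal. An
  outermost quantifier $Q'$ in its body has $\tot(Q) = \out(Q') \leq
  e$, and the claim follows.

  Give each copy of an existential quantifier its own fresh
  \emph{witness rows}, one for each table in its product. Tables are
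  nonempty and the copies lie below no negation, so we can move these
  quantifiers to the front. The query thus holds iff there are witness
  rows, each belonging to its table, that satisfy a Boolean combination
  $\Gamma$ of $O(N^e)$ inequalities and copies of tests.

  The copies of one test have the form $\forall q \in \Pi.\, \psi(p_i,
  q)$, with the same formula $\psi$ and the same product~$\Pi$. The
  vector $p_i$ consists of the fields of the enclosing rows and the
  free variables of the query. The product has at most $N^h \leq N^e$
  rows. Apply Lemma~\ref{lemma:semijoin} to $\neg \psi$, the
  vectors~$p_i$, and the rows of~$\Pi$. Replace the $i$th copy in
  $\Gamma$ by $o_i = 0$.

  For each table that has witness rows, apply
  Lemma~\ref{lemma:semijoin} to the formula $p = q$, these witness
  rows, and the rows of the table. Assert that all outputs equal~$1$.

  Let $\Phi$ be the conjunction of the defining equations, the formulas
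  given by the lemma, these assertions, and the modified~$\Gamma$. Once
  the free variables and the witness rows have values, the first two
  parts determine all other variables. The assertions then hold iff
  every witness row belongs to its table, and the modified $\Gamma$
  holds iff the original does. This proves correctness. The lemma is
  used a fixed number of times, each with $M = O(N^e)$.
\end{proof}

\subsection{Discussion}

The exponent of Theorem~\ref{thm:reduction} grows linearly with the
universal rank, and slower growth would have strong consequences.
Consider the query
\[
\forall (y_1, \ldots, y_u) \in R_1 \times \cdots \times R_u.\ \
y_1 + \cdots + y_u \neq 0.
\]
Suppose that it has a satisfiability-preserving translation to QFLIA
that runs in time $O(N^{e_u})$, where $e_u \geq 1$. Take a Subset Sum
instance with $m$ items and length~$\ell$, and divide the items evenly
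into $u$ groups. Let $R_i$ list the subset sums of group~$i$, with the
target subtracted in~$R_1$. Then $N \leq 2^{m/u} \ell^{O(1)}$, and the
query holds iff no subset meets the target.

QFLIA is decidable in nondeterministic time $O(n^c)$ for some
constant~$c$. Negative instances of Subset Sum could thus be certified
in time $2^{c m e_u / u} \ell^{O(1)}$. If $e_u = o(u)$, this gives time
$2^{\varepsilon m} \ell^{O(1)}$ for every $\varepsilon > 0$. The
argument concerns the order of growth only. We do not claim that $e$ is
optimal for each query.

\section{Applications}
\label{sec:applications}

We revisit two application areas from~\cite{imd}. Our bounds are
asymptotic, and we have not implemented the encoding.

\subsection{Test-Case Generation}

A symbolic database becomes a valid test input when its variables are
chosen so that the integrity constraints hold. Keys, functional
dependencies, and foreign keys all have rank~$2$. By
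Theorem~\ref{thm:reduction}, any fixed collection of them has an
encoding of size $\Ot(N)$, even if every field is symbolic. This
includes the distinctness constraint of~\cite[Example~1]{imd}, which is
described there as needing one instantiation for each pair of rows. A
rule that forbids a fixed linear condition on any four rows has an
encoding of size $\Ot(N^2)$.

\subsection{Portfolio Management}

A limit on the capital invested in each sector compares two sums over
a symbolic table. \DS{} states it directly, as a universal quantifier
over sectors with two sums in its body. By Corollary~\ref{cor:opt}, a
linear objective can be optimized under such limits in polynomial
space. This remains true if the limits must hold in every scenario of
a product of arbitrarily many tables.

\section{Related Work}
\label{sec:related}

The closest work is that of Manolios et al.~\cite{imd}. The logic, the
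notion of rank, witness rows, and the encoding of Boolean quantifiers
are theirs. PSPACE-completeness of relational query evaluation over
concrete data is classical~\cite{vardi}. Describing fragments by
subword-closed sets of quantifier words follows the treatment of the
classical decision problem~\cite{bgg}.

Seshia and Bryant~\cite{seshia} give solution bounds for QFLIA that do
not grow with the total number of constraints. Lemma~\ref{lemma:small}
uses the same principle, and what it needs from \DS{} is the estimate
of Lemma~\ref{lemma:growth}. Describing a computation path by linear
inequalities is standard for machines with addition and
order~\cite{cucker}.

Gokaj and K\"unnemann~\cite{gokaj} study fixed sentences of linear
arithmetic with $k$ quantifiers over finite sets of concrete,
polynomially bounded integer vectors. They record evaluation times of
$\Ot(N^{k-1})$ in general and $\Ot(N^{\lceil k/2 \rceil})$ for
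existential sentences, and they also use the prefix device
of~\cite{vww}. Theorem~\ref{thm:reduction} attains these exponents for
the size of a formula over unknown, unbounded entries. The further
saving from guessing existential witnesses parallels the
nondeterministic algorithms of Carmosino et al.~\cite{carmosino}.

Capelli et al.~\cite{capelli} shrink linear programs that are defined
by conjunctive queries. Their variables correspond to answers over a
concrete database, and their savings come from hypertree
decompositions. Mohamed et al.~\cite{mohamed} study the decidability of
a theory of finite relations with filters and products. There the
relations themselves are unknown, whereas \D{} lists the rows of each
input table.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We proved that satisfiability for~\D{} is PSPACE-complete, with or
without sums, and determined the complexity of every hereditary
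quantifier fragment of~\D{}. For fixed queries of rank at least~$2$
over symbolic tables, we lowered the worst-case exponent of the
reduction to QFLIA.

It remains to
\begin{inparaenum}[(a)]
\item extend the classification to fragments with sums,
\item analyze formulas that share named subqueries,
\item find the best exponent for individual queries, and
\item measure the table sizes at which the smaller encoding pays off in
  a solver.
\end{inparaenum}

\end{document}
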